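# Tight Oracle Approximation Ratios for Maximization of Minimum Weighted Hamming Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $k$ members of an implicitly given family of subsets of an $n$-element set so that their smallest weighted Hamming distance is large. Given a $\mu$-approximation oracle for weighted sums of distances, Matsuoka and Ito obtained a ratio of almost $\mu/2$ for the *minimum of the expected distances*. They asked for a larger ratio, or for a guarantee on the *minimum distance itself*. Under their assumption, we raise the ratio to almost $\mu k/(2k-\mu(k-2))$. Under the stronger assumption that linear weights can be maximized exactly over the family, we give randomized algorithms for the minimum distance itself, with time and number of oracle calls polynomial in $n$ and $k$. Their ratios are $\Omega(\sqrt{\log n/n})$ for every family and, for fixed $\epsilon>0$, $1/4-\epsilon$ for every downward-closed family. Among algorithms that see the family only through polynomially many oracle calls, these three ratios are optimal, the second up to a constant factor. For matchings in general graphs and for common independent sets of two matroids, we obtain $1/2-\epsilon$.

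**Keywords:** Diverse solutions; Hamming distance; Oracle algorithms; Random perturbation

## 1. Introduction

A mathematical model of a schedule or an assignment rarely captures everything that its user cares about. It is therefore useful to offer several feasible solutions, no two of which are alike. The feasible solutions are usually too numerous to list, so we would like to select them by calling a routine that finds one solution at a time.

Let $V$ be a set of $n\ge2$ elements. For $w\colon V\to\mathbb R_{\ge0}$, write $w(X)=\sum_{v\in X}w(v)$, $d_w(X,Y)=w(X\triangle Y)$, and $W=\max_v w(v)$.

**Problem 1** *Given $V$, $w$, an integer $k\ge2$, and implicit access to a nonempty family $\mathcal S\subseteq2^V$, find $S_1,\dots,S_k\in\mathcal S$ maximizing $\operatorname{div}(S_1,\dots,S_k):=\min_{i<j}d_w(S_i,S_j)$.*

Let $\Psi$ be the optimal value. We consider two oracles, each taking time $\theta\ge1$ per call.

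**Distance oracle.** One member of $\mathcal S$ is given, and $\mu\in(0,1]$ is fixed. For $S_1,\dots,S_k\in\mathcal S$ and a probability vector $\gamma$, the oracle returns $S\in\mathcal S$ for which $\sum_i\gamma_id_w(S,S_i)$ is at least $\mu$ times its maximum over $\mathcal S$.

**Weight oracle.** For any $c\colon V\to\mathbb R$, the oracle returns $S\in\mathcal S$ maximizing $c(S)$.

The main theorem of Matsuoka and Ito (2023) uses the distance oracle to achieve

$$\min_{i<j}\mathbb E\,d_w(S_i,S_j)\ge\frac\mu2\Psi-\delta \tag{1}$$

in time $O\big(n^2W^2\delta^{-2}k\log k\,(\theta+nk)\big)$. In their two applications, matchings of size at most $r$ and independent sets of a matroid, the distance oracle is built from a weight oracle. They leave open whether the right-hand side of (1) can be increased, and whether the expectation of the minimum can be bounded. We answer both questions.

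- **With the distance oracle**, we replace $\mu/2$ in (1) by
$$\rho:=\frac{\mu k}{2k-\mu(k-2)},$$
in time logarithmic in $nW/\delta$ (Theorem 1). We have $\rho>\mu/2$ for all $k\ge3$, and $\rho=k/(k+2)$ for $\mu=1$. For every $k$ and $\mu$, this oracle alone permits no larger ratio (Theorem 12).
- **With the weight oracle**, we approximate $\operatorname{div}$ itself in randomized polynomial time. The ratio is $\Omega(\sqrt{\log n/n})$ for arbitrary families (Theorem 3). It is $1/4-\epsilon$, for fixed $\epsilon$, for *downward-closed* families, that is, families closed under taking subsets (Theorem 7). Polynomially many calls can improve neither the order of the first ratio nor the constant $1/4$ (Theorem 13).
- **For both applications above**, and for common independent sets of two matroids, we approximate $\operatorname{div}$ within $1/2-\epsilon$ in randomized polynomial time for fixed $\epsilon$ (Theorem 10).

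The main tool is Lemma 6. It shows that a random perturbation of one previously chosen set is, with useful probability, closer to an unknown distant set than to every chosen set.

### 1.1. Why We Deal with the Minimum Itself

Inequality (1) allows every run to contain two identical sets, provided that the identical pair varies between runs. This can be unavoidable with the distance oracle, even for $\mu=1$ and $k=3$ (Theorem 12). It can also be unavoidable with an approximate weight oracle (Remark 15). We therefore assume exact weight maximization when we bound $\operatorname{div}$.

### 1.2. Related Works

For explicitly given metric spaces, Ravi et al. (1994) showed that farthest-point insertion has ratio $1/2$. For implicit families, Kumabe (2025) and Ashok et al. (2026) gave oracle-based fixed-parameter algorithms, whose running-time bounds are at least exponential in $k$.

The closest approximation result we know is that of Goswami et al. (2026), for matroid bases under the unweighted distance. They obtain $1/6$ in polynomial time and $1/2-\epsilon$ in quasi-polynomial time. They treat large diameter by linear programming and dependent rounding, and small diameter by sampling or enumeration. Section 2.5 makes a similar use of rounding. Bases are not downward-closed, so Theorems 7 and 10 concern different families from theirs.

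Algorithm 1 is a variant of the max-sum local search of Cevallos et al. (2019), followed by a random permutation. Hanaka et al. (2023) applied that local search to implicit families, and Austrin et al. (2024) adapted it to approximate farthest-point oracles. Ratios tending to $1$ as $k\to\infty$ and $\mu\to1$ are thus implicit in earlier work. Our contribution in this part is the exact ratio for every $k$ and $\mu$.

Our sampling step also has precursors. Kumabe (2025) finds distant solutions with random $\pm1$ weights, and Austrin et al. (2024) start local searches at random points chosen relative to an earlier solution. Bhattacharyya et al. (2023) separate a point from a polytope by a random hyperplane, with a success probability that depends on the ratio of their distance to the polytope's diameter. The probability in Lemma 6 involves the distance to only one chosen set. Our noise is the exponential mechanism of McSherry and Talwar (2007). The order $\sqrt{\log n/n}$ is familiar from oracle approximation of the diameter of convex bodies (Brieden et al., 2001).

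### 1.3. Organization

Section 2 presents the algorithms and their applications. Section 3 proves the matching hardness results, and Section 4 lists remaining questions.

## 2. Algorithms

We assume $\Psi>0$, since otherwise every output is optimal. Real arithmetic and biased coin flips have unit cost. Throughout, $\kappa:=\ln(2k)$.

### 2.1. Approximation Performance Using Expected Value

> **Algorithm 1** Local search and permutation
>
> 1. Let $S_1,\dots,S_k$ be copies of the given member of $\mathcal S$.
> 2. Repeat $\lceil k\ln(1/\epsilon)\rceil$ times: choose $i$ minimizing $\sum_{j\ne i}d_w(S_i,S_j)$, call the distance oracle with $\gamma$ uniform on the indices $j\ne i$, and replace $S_i$ by the answer.
> 3. Output the sets in uniformly random order.

**Theorem 1** *Given a distance oracle and $\epsilon\in(0,1/2]$, Algorithm 1 runs in time $O(k\log(1/\epsilon)(\theta+nk))$ and achieves*
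$$\min_{i<j}\mathbb E\,d_w(S_i,S_j)\ge(1-\epsilon)\rho\Psi.$$

Since $\rho\Psi\le nW$, the choice $\epsilon=\min\{1/2,\delta/(nW)\}$ gives at least $\rho\Psi-\delta$. The proof uses one of the classical hypermetric inequalities (see Deza and Laurent, 1997).

**Lemma 2** *For $X_1,\dots,X_k,Y_1,\dots,Y_{k-1}\subseteq V$,*
$$\sum_{i,j}d_w(X_i,Y_j)\ge\sum_{i<j}d_w(X_i,X_j)+\sum_{i<j}d_w(Y_i,Y_j).$$

**Proof** Suppose that $v$ lies in $x$ of the sets $X_i$ and in $y$ of the sets $Y_j$. The coefficient of $w(v)$ on the left, minus that on the right, is
$$x(k-1-y)+y(k-x)-x(k-x)-y(k-1-y)=(x-y)(x-y-1).$$
This is nonnegative because $x-y$ is an integer. ■

**Proof of Theorem 1** Let $A$ and $A'$ be the sums of pairwise distances before and after an iteration, and let $A^*=\binom k2\Psi$. By the choice of $i$, the pairwise distances of the $k-1$ retained sets sum to some $A^-\ge(1-2/k)A$.

Apply Lemma 2 to an optimal solution and the retained sets. Some optimal set has total distance at least $(A^-+A^*)/k$ from the retained sets. Hence, with $q=(1-2/k)(1+\mu/k)$,
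$$A'\ge A^-+\frac\mu k(A^-+A^*)\ge qA+\frac\mu kA^*=qA+(1-q)\rho A^*.$$
After $T$ iterations the sum is at least $(1-q^T)\rho A^*$. Since $0\le q\le1-1/k$, the final sum is at least $(1-\epsilon)\rho A^*$. After the permutation, the expected distance of each pair equals the average pairwise distance. The running time is bounded in Section 2.3. ■

### 2.2. Approximation Performance for the Minimum Itself

Let $D=\max_{X,Y\in\mathcal S}|X\triangle Y|\le n$. The algorithm need not know $D$.

**Theorem 3** *Given a weight oracle and any $L\ge2\kappa$, a randomized algorithm with running time $e^{O(L)}\operatorname{poly}(n)\,\theta$ outputs $S_1,\dots,S_k\in\mathcal S$ that, with probability at least $1/2$, satisfy*
$$\operatorname{div}(S_1,\dots,S_k)\ge\frac{1-\kappa/L}{1+\sqrt{2D/L}}\cdot\frac\Psi2 .$$
*In particular, $L=2\ln(2nk)$ gives time $\operatorname{poly}(n,k)\,\theta$ and ratio at least*
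$$\frac1{4\big(1+\sqrt{D/\ln(2nk)}\big)}=\Omega\Big(\sqrt{\log n/n}\Big).$$

Here and in Theorems 7 and 10, the best of $\lceil\log_2(1/\epsilon)\rceil$ runs succeeds with probability at least $1-\epsilon$. The same bounds then hold for $\mathbb E\operatorname{div}$, up to a factor $1-\epsilon$.

All three theorems use the following scheme. A *trial* is a randomized procedure that receives $S_1,\dots,S_{l-1}$ and returns a member of $\mathcal S$.

> **Algorithm 2** Insertion by repeated trials
>
> Input: $S_1\in\mathcal S$, a trial, and $p\in(0,1]$.
>
> For $l=2,\dots,k$, run the trial $\lceil\kappa/p\rceil$ times independently. Let $S_l$ be a returned set maximizing $\min_{i<l}d_w(S_l,S_i)$.

Suppose that, whatever $S_2,\dots,S_{l-1}\in\mathcal S$ are, the trial returns with probability at least $p$ a set at distance at least $\Delta$ from all earlier sets. Each step then fails with probability at most $e^{-\kappa}=1/(2k)$, so $\operatorname{div}\ge\Delta$ with probability at least $1/2$. It therefore suffices to analyze one trial.

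For $a\colon V\to\mathbb R_{\ge0}$ and $S\subseteq V$, let $\pi_{a,S}$ be the distribution obtained from $S$ by flipping the membership of each $v$ independently with probability $1/(1+e^{a(v)})$. Thus
$$\pi_{a,S}(Z)=e^{-d_a(Z,S)}\Big/\prod_{v\in V}\big(1+e^{-a(v)}\big).$$
Define
$$\varphi(x)=\ln\cosh(x/2),\qquad \Phi_a(X,S)=\sum_{v\in X\triangle S}\varphi(a(v)).$$

> **Algorithm 3** Trial for an arbitrary family
>
> 1. Choose uniformly and independently an index $j<l$, an element $u$ with $w(u)>0$, and an integer $t$ with $-\lceil\log_2n\rceil\le t\le\lceil\log_2(4L)\rceil$.
> 2. Put $a=2^tw/w(u)$ and draw $Z\sim\pi_{a,S_j}$.
> 3. Return $Y\in\mathcal S$ minimizing $d_w(Z,Y)$. This is one oracle call, with $c=w$ on $Z$ and $c=-w$ elsewhere.

Theorem 3 rests on three lemmas.

**Lemma 4 (Ravi et al. (1994))** *If $X_1,\dots,X_k$ have pairwise distances at least $\Lambda$, then for any collection of fewer than $k$ sets, some $X_h$ is at distance at least $\Lambda/2$ from all of them.*

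**Lemma 5** *For $x\ge0$:*

*(a) $x-2\le2\varphi(x)\le x$;*

*(b) $\varphi(2x)\le4\varphi(x)$;*

*(c) $x\le2\varphi(x)+\sqrt{8\varphi(x)}$.*

**Lemma 6** *Let $a\colon V\to\mathbb R_{\ge0}$, let $X,S_1,\dots,S_{l-1}\subseteq V$, and let $1\le j<l\le k$. With probability at least $\frac14e^{-8\Phi_a(X,S_j)}$, a set $Z\sim\pi_{a,S_j}$ satisfies*
$$d_a(Z,S_i)-d_a(Z,X)\ge2\Phi_a(X,S_i)-2\kappa\qquad\text{for all }i<l. \tag{2}$$

**Proof of Lemma 4** By the triangle inequality, each set in the collection is at distance less than $\Lambda/2$ from at most one $X_h$. ■

**Proof of Lemma 5** Part (a) follows from $e^{x/2}/2\le\cosh(x/2)\le e^{x/2}$. For (b), put $z=\cosh^2(x/2)$ and note that $\cosh x=2z-1\le z^2$. For (c), put $y=\varphi(x)$. Then
$$x/2=\operatorname{arccosh}(e^y)=y+\ln\big(1+\sqrt{1-e^{-2y}}\big)\le y+\sqrt{2y}.\qquad ■$$

**Proof of Lemma 6** We first center the noise at $X$ and then change the measure. Let $G_i(Z)$ be the left-hand side of (2), and let $\mathcal E$ be the event (2).

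Under $\pi_{a,X}$, the variable $G_i$ is a sum of independent terms $\pm a(v)$ over $v\in X\triangle S_i$. The sign is positive with probability $e^{a(v)/2}/(2\cosh(a(v)/2))$. Hence, for real $s$,
$$\mathbb E_{\pi_{a,X}}e^{sG_i}=\prod_{v\in X\triangle S_i}\frac{\cosh((s+\frac12)a(v))}{\cosh(a(v)/2)}. \tag{3}$$

For $s=-1/2$, the product is $e^{-\Phi_a(X,S_i)}$. By Markov's inequality, the $i$th inequality of (2) fails with probability at most $e^{-\kappa}$. Thus $\pi_{a,X}(\mathcal E)\ge1/2$.

For $s=1$, the factor of $v$ in (3) is $4z-3\le z^4$, where $z=\cosh^2(a(v)/2)$. So the product is at most $e^{8\Phi_a(X,S_i)}$.

Finally, $\pi_{a,X}(Z)/\pi_{a,S_j}(Z)=e^{G_j(Z)}$. The Cauchy–Schwarz inequality gives
$$\frac14\le\pi_{a,X}(\mathcal E)^2\le\pi_{a,S_j}(\mathcal E)\sum_Z\frac{\pi_{a,X}(Z)^2}{\pi_{a,S_j}(Z)}\le\pi_{a,S_j}(\mathcal E)\,e^{8\Phi_a(X,S_j)}.\qquad ■$$

**Proof of Theorem 3** Use Algorithm 2 with any $S_1\in\mathcal S$ and with Algorithm 3 as the trial. By Lemma 4, some $X\in\mathcal S$ has $d_w(X,S_i)\ge\Psi/2$ for all $i<l$. Take $u$ with
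$$w(u)=\min_{i<l}\max_{v\in X\triangle S_i}w(v)>0,$$
and consider $\min_{i<l}\Phi_a(X,S_i)$ for $a=2^tw/w(u)$.

By Lemma 5(a), this minimum is at most $1/2<L$ for the smallest $t$, and at least $2L-1\ge L$ for the largest $t$. By Lemma 5(b), it grows by a factor of at most $4$ when $t$ increases by one. So it lies in $[L,4L]$ for some $t$. Fix this $t$, write $\Phi_i=\Phi_a(X,S_i)$, and let $j$ minimize $\Phi_j$.

If the trial chooses these $j,u,t$, then (2) holds with probability at least $e^{-32L}/4$. In that event, since $d_a(Z,Y)\le d_a(Z,X)$ and $\Phi_i\ge L$,
$$d_a(Y,S_i)\ge d_a(Z,S_i)-d_a(Z,Y)\ge2\Phi_i-2\kappa\ge2\Phi_i(1-\kappa/L).$$
Lemma 5(c) and the Cauchy–Schwarz inequality give
$$d_a(X,S_i)\le2\Phi_i+\sqrt{8D\Phi_i}\le2\Phi_i\big(1+\sqrt{2D/L}\big).$$
As $a$ is a positive multiple of $w$, we conclude that for all $i<l$,
$$d_w(Y,S_i)\ge\frac{1-\kappa/L}{1+\sqrt{2D/L}}\,d_w(X,S_i)\ge\frac{1-\kappa/L}{1+\sqrt{2D/L}}\cdot\frac\Psi2 .$$
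We may therefore take $p=e^{-32L}/(4knM)$, where $M=O(\log(nL))$ is the number of choices of $t$. ■

### 2.3. Time Complexity

In Algorithm 1, we store all pairwise distances and their row sums. An iteration makes one oracle call and updates these values in time $O(nk)$, which gives the bound in Theorem 1.

Algorithm 2 runs at most $k\lceil\kappa/p\rceil$ trials. Running and evaluating Algorithm 3 takes time $O(\theta+nk)$. Since $k\le e^L$, the above value of $p$ gives the bound in Theorem 3.

### 2.4. Special Case: Downward-Closed Families

**Theorem 7** *Let $\mathcal S$ be downward-closed and given by a weight oracle, and let $\epsilon\in(0,1/4)$. A randomized algorithm with running time $k^{O(1/\epsilon^3)}\operatorname{poly}(n)\,\theta$ outputs $S_1,\dots,S_k\in\mathcal S$ with $\operatorname{div}\ge(1/4-\epsilon)\Psi$ with probability at least $1/2$.*

Here and in Section 2.5, we assume $\epsilon\le1/25$ and prove the ratio with error $O(\epsilon)$. Rescaling $\epsilon$ gives the stated form.

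**Guessing the optimum.** For each pair of sets in an optimal solution, take the largest weight in their symmetric difference. Let $w(u)$ be the smallest of these values. Then $w(u)\le\Psi\le nw(u)$. Hence one of the numbers
$$w(v)(1+\epsilon)^t\qquad\big(w(v)>0,\ t=0,\dots,\lfloor\log_{1+\epsilon}n\rfloor\big)$$
is a value $\Lambda\in[(1-\epsilon)\Psi,\Psi]$. We try all these numbers and keep the output that is best for the original weights.

From now on, fix such a $\Lambda$ and *replace $w$ by $\min\{w,\Lambda\}$*. No distance increases, and the original optimal sets still have pairwise distances at least $\Lambda$.

**Heavy and light elements.** For a threshold $\tau$ with $0<\tau\le\epsilon^2\Lambda/\kappa$, define
$$H=\{v\mid w(v)\ge\tau\},\qquad d_H(X,Y)=w((X\triangle Y)\cap H),\qquad w_\tau=\min\{w,\tau\}.$$
Let $a=2w/(\epsilon\tau)$ on $H$ and $a=0$ elsewhere. The next two lemmas hold for arbitrary $S_1,\dots,S_{l-1}$ with $l\le k$.

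**Lemma 8** *If $d_H(X,S_j)\le2\Lambda$, then with probability at least $\frac14e^{-16\Lambda/(\epsilon\tau)}$, a set $Z\sim\pi_{a,S_j}$ satisfies*
$$d_H(Z,S_i)-d_H(Z,X)\ge(1-\epsilon)d_H(X,S_i)-\epsilon\Lambda\qquad\text{for all }i<l. \tag{4}$$

**Lemma 9** *For $A\subseteq V$, a uniformly random subset $R\subseteq A$ satisfies, with probability at least $1/2$,*
$$w((R\triangle S_i)\cap A)\ge(1-\epsilon)\frac{w_\tau(A)}2-\frac{\epsilon\Lambda}4\qquad\text{for all }i<l.$$

**Proof of Lemma 8** On $H$ we have $a\ge2/\epsilon$. So Lemma 5(a) gives
$$(1-\epsilon)d_a(X,S_i)\le2\Phi_a(X,S_i)\le d_a(X,S_i).$$
In particular, $8\Phi_a(X,S_j)\le16\Lambda/(\epsilon\tau)$. Apply Lemma 6, multiply (2) by $\epsilon\tau/2$, and use $\kappa\tau\le\Lambda$. ■

**Proof of Lemma 9** Let $b=w_\tau(A)$, which we may assume positive. The variable $w_\tau((R\triangle S_i)\cap A)$ has mean $b/2$. It is a sum of independent terms whose squared ranges add up to at most $\tau b$. By Hoeffding's inequality, except with probability $e^{-\kappa}$, it falls below its mean by at most
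$$\sqrt{\frac{\tau b\kappa}2}\le\frac{\epsilon b}2+\frac{\tau\kappa}{4\epsilon}\le\frac{\epsilon b}2+\frac{\epsilon\Lambda}4 .$$
Take a union bound over $i$ and use $w\ge w_\tau$. ■

> **Algorithm 4** Trial for a downward-closed family, with $\tau=\epsilon^2\Lambda/\kappa$
>
> 1. Choose $j<l$ uniformly and draw $Z\sim\pi_{a,S_j}$.
> 2. Find $Y\in\mathcal S$ maximizing $w(Y\setminus H)/2-d_H(Z,Y)$. This is one oracle call, with $c=w$ on $H\cap Z$, $c=-w$ on $H\setminus Z$, and $c=w/2$ elsewhere.
> 3. Return $S=(Y\cap H)\cup R$, where $R$ is a uniformly random subset of $Y\setminus H$.

**Proof of Theorem 7** Use Algorithm 2 with $S_1=\emptyset$ and with Algorithm 4 as the trial. The returned set is feasible because $S\subseteq Y$. For $i<l$, define
$$f_i(X)=d_H(X,S_i)+w(X\setminus H)/2 .$$
For any $X$ and $X'$,
$$d_w(X,X')\le d_H(X,S_i)+d_H(X',S_i)+w(X\setminus H)+w(X'\setminus H)\le2f_i(X)+2f_i(X').$$
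Thus, for each $i$, at most one of the $k$ optimal sets has $f_i<\Lambda/4$. Hence some $X\in\mathcal S$ has $f_i(X)\ge\Lambda/4$ for all $i<l$. Choose an inclusion-minimal such $X$.

The set $X$ is nonempty because $f_1(\emptyset)=0$. Deleting an element keeps it in $\mathcal S$ and changes each $f_i$ by at most $\Lambda$. By minimality, some $j$ satisfies $d_H(X,S_j)\le f_j(X)<5\Lambda/4$, so Lemma 8 applies to this $j$.

Suppose that the trial chooses this $j$ and that (4) holds. The triangle inequality and the choice of $Y$ give
$$\begin{aligned}
f_i(Y)&\ge d_H(Z,S_i)-d_H(Z,Y)+w(Y\setminus H)/2\\
&\ge d_H(Z,S_i)-d_H(Z,X)+w(X\setminus H)/2\\
&\ge(1-\epsilon)f_i(X)-\epsilon\Lambda\ \ge\ (1-5\epsilon)\Lambda/4 .
\end{aligned}$$
Apply Lemma 9 to $A=Y\setminus H$, on which $w_\tau=w$. With conditional probability at least $1/2$, all $i<l$ satisfy
$$d_w(S,S_i)\ge(1-\epsilon)f_i(Y)-\epsilon\Lambda/4\ge(1-7\epsilon)\Lambda/4\ge(1/4-2\epsilon)\Psi .$$
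We may therefore take $p=e^{-16\kappa/\epsilon^3}/(8k)=k^{-O(1/\epsilon^3)}$. The running time follows as in Section 2.3. ■

### 2.5. Applications: Matchings and Matroids

Theorem 7 applies to both applications of Matsuoka and Ito (2023). Their polytopes allow a better treatment of the light elements.

**Theorem 10** *Let $\mathcal I$ be the family of matchings of a graph with edge set $V$, or the family of common independent sets of two matroids on $V$ given by independence oracles. Let $\mathcal S=\{S\in\mathcal I\mid |S|\le r\}$, and let $w$ be rational. For fixed $\epsilon>0$, a randomized algorithm, polynomial in the input size and $k$, outputs $S_1,\dots,S_k\in\mathcal S$ with $\operatorname{div}\ge(1/2-\epsilon)\Psi$ with probability at least $1/2$.*

Taking two equal matroids and $r=n$ covers the independent sets of one matroid. For these families, weight maximization takes polynomial time, as does linear programming over the polytope of $\mathcal I$ with additional explicit constraints (see Schrijver, 2003). We also use the following published rounding theorem.

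**Lemma 11 (Chekuri et al. (2011))** *There is an absolute constant $C\ge1$ with the following property. Let $P$ be a matching polytope or a matroid intersection polytope, and fix $\epsilon\in(0,1/2)$. Given $x\in P$, one can sample in polynomial time a set $R$ with $\mathbf 1_R\in P$ and $\mathbb E\mathbf 1_R=(1-\epsilon)x$ such that, for all $b\colon V\to[0,1]$ and $\eta\in[0,1]$,*
$$\Pr[b(R)\le(1-\eta)\nu]\le e^{-\epsilon\eta^2\nu/C}\quad\text{if }0\le\nu\le\mathbb E\,b(R),$$
$$\Pr[b(R)\ge(1+\eta)\nu]\le e^{-\epsilon\eta^2\nu/C}\quad\text{if }\nu\ge\mathbb E\,b(R).$$

**Proof of Theorem 10** Take $\epsilon$ rational, and put $\kappa'=\ln(12nk/\epsilon)$ and $B=\lceil5C\kappa'/\epsilon^3\rceil=O(\log(nk))$.

If $r\le3B$, then $D\le6B$. Theorem 3, applied to the original weights with $L=(\kappa+12B)/\epsilon^2$, gives ratio $(1-\epsilon)/2$ in polynomial time.

Assume $r>3B$. Use the setting of Section 2.4 with $\tau=\Lambda/B$, and run Algorithm 2 with $S_1=\emptyset$. By Lemma 4, some $X\in\mathcal S$ has $d_w(X,S_i)\ge\Lambda/2$ for all $i<l$. Choose it inclusion-minimal. As before, $X\neq\emptyset$, and deleting an element shows that $d_w(X,S_j)\le2\Lambda$ for some $j$. The trial chooses $j$ uniformly, and we condition on the correct choice.

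*Case 1: $w_\tau(S_j)\ge2\Lambda$.* The trial returns a uniformly random subset of $S_j$. By Lemma 9, with probability at least $1/2$ it is at distance at least $\Lambda/2$ from every $S_i$.

*Case 2: $w_\tau(S_j)<2\Lambda$.* Now $|S_j\cap H|\le2B$ and $w(S_j\setminus H)\le2\Lambda$. The trial draws a uniformly random $F\subseteq S_j\cap H$ and, independently, $Z\sim\pi_{a,S_j}$. With probability at least $2^{-2B}e^{-16B/\epsilon}/4$, we have $F=X\cap S_j\cap H$ and (4) holds. Condition on such $F$ and $Z$. Then
$$w(X\setminus F)\le w(X\setminus S_j)+w(S_j\setminus H)\le4\Lambda,\qquad r':=r-|F|\ge B .$$

For $R\subseteq V\setminus F$, define
$$g_i(R)=d_H(Z,S_i)-d_H(Z,F\cup R)+w((R\triangle S_i)\setminus H).$$
The triangle inequality gives $g_i(R)\le d_w(F\cup R,S_i)$, and (4) gives $g_i(X\setminus F)\ge(1/2-2\epsilon)\Lambda$. We can write $g_i=g_i(\emptyset)+h+g_i^+-g_i^-$, where
$$h(R)=w(R\cap H\cap Z)-w((R\cap H)\setminus Z),$$
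$$g_i^+(R)=w(R\setminus(H\cup S_i)),\qquad g_i^-(R)=w((R\cap S_i)\setminus H).$$
The heavy part $h$ is the same for all $i$, which is the purpose of drawing $Z$. Extend these functions affinely to vectors.

Let $P$ be the polytope of $\{R\subseteq V\setminus F\mid F\cup R\in\mathcal I\}$. It is again a matching polytope or a matroid intersection polytope. The trial finds $x\in P$ with
$$\sum_vx_v\le r',\qquad\sum_vw(v)x_v\le4\Lambda,\qquad g_i(x)\ge(1/2-2\epsilon)\Lambda\quad(i<l).$$
It rounds $x$ to $R$ by Lemma 11 and returns $F\cup R$. If the system is infeasible or $|R|>r'$, it returns $\emptyset$.

Under our conditioning, $\mathbf 1_{X\setminus F}$ solves the system. The coefficient of $x_v$ in $g_i$ has absolute value $w(v)$, so $\mathbb E\,g_i(R)\ge(1/2-6\epsilon)\Lambda$.

The functions $g_i^\pm$ have coefficients in $[0,\tau]$ and means $m_i^\pm\le4\Lambda$. By Lemma 11, each of the following events has probability at most $e^{-\epsilon^3B/(5C)}\le e^{-\kappa'}$.

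- $g_i^+(R)<m_i^+-\epsilon\Lambda$. This is impossible if $m_i^+\le\epsilon\Lambda$. Otherwise, use $\nu=m_i^+/\tau$ and $\eta=\epsilon\Lambda/m_i^+$.
- $g_i^-(R)>m_i^-+2\epsilon\Lambda$. Use $\nu=(m_i^-+\epsilon\Lambda)/\tau$ and $\eta=\epsilon\Lambda/(m_i^-+\epsilon\Lambda)$.
- $|R|>r'$. Use $\nu=(1-\epsilon)r'$ and $\eta=\epsilon$.

Their union has probability at most $2ke^{-\kappa'}=\epsilon/(6n)$.

The variable $h(R)-\mathbb E\,h(R)$ has mean zero and is at most $2n\Lambda$. Hence it is at least $-\epsilon\Lambda$ with probability at least $\epsilon/(2n+\epsilon)\ge\epsilon/(3n)$. So, with probability at least $\epsilon/(6n)$, we have $F\cup R\in\mathcal S$ and
$$d_w(F\cup R,S_i)\ge g_i(R)\ge(1/2-10\epsilon)\Lambda\ge(1/2-11\epsilon)\Psi\qquad(i<l).$$

In both cases we may take $p=\epsilon\,2^{-2B}e^{-16B/\epsilon}/(24nk)$, which is inverse polynomial for fixed $\epsilon$. ■

## 3. Hardness on Approximation

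In this section, an algorithm knows $V$, $w$, and $k$, and learns about $\mathcal S$ only through the specified oracle. It may use randomness and unlimited computation. On every family in the class considered, it must make valid queries and output members of that family. An instance includes a choice of valid oracle answers. No complexity assumption is needed.

**Theorem 12** *For every algorithm using the distance oracle, with any number of calls, the following hold.*

*(i) For every $k\ge2$ and $\mu\in(0,1]$, some instance with $\Psi>0$ has $\min_{i<j}\mathbb E\,d_w(S_i,S_j)\le\rho\Psi$.*

*(ii) For $k=3$ and $\mu=1$, some instance with $\Psi>0$ has $\operatorname{div}=0$ on every run.*

**Proof** (i) Let $V$ consist of the cells of a grid with $k+1$ rows and $k$ columns, each of weight $1$, and elements $z_1,\dots,z_k$ of weight $2k/\mu-2k+1$. Let $R_i$ be the $i$th row, and let $C_j$ be the $j$th column together with $z_j$. For $i\ne i'$ and $j\ne j'$,
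$$d_w(R_i,R_{i'})=2k,\qquad d_w(R_i,C_j)=\frac{2k}\mu,\qquad d_w(C_j,C_{j'})=\frac{4k}\mu-2k+4=\frac{2k}\rho .$$
Let $\mathcal S_0$ consist of the rows, and let $\mathcal S_1=\mathcal S_0\cup\{C_1,\dots,C_k\}$. The given member is $R_1$.

Answer any query consisting of rows by the first row absent from the query. This answer has value $2k$ and is valid for both families. On $\mathcal S_0$, the algorithm queries and outputs only rows. With the same random choices, it does the same on $\mathcal S_1$. There all output distances are at most $2k$, while $\Psi\ge2k/\rho$.

(ii) Take $V=\{1,2\}$ with unit weights, $\mathcal S_0=\{\emptyset,V\}$, and $\mathcal S_1=2^V$, with given member $\emptyset$. For a query from $\mathcal S_0$, each singleton has value $1$, and one of $\emptyset,V$ has value at least $1$. So the oracle can always answer in $\mathcal S_0$. As in (i), all three outputs on $\mathcal S_1$ lie in $\mathcal S_0$, although $\Psi=1$. ■

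**Theorem 13** *For algorithms using the weight oracle, the following hold with unit weights and $\Psi>0$.*

*(i) Let $k=3$ and $n\ge8$. For every algorithm making at most $Q\ge1$ calls, some family has $\operatorname{div}\le O\big(\sqrt{\log(nQ)/n}\big)\Psi$ with probability at least $1-2/n$.*

*(ii) For every $\epsilon>0$, there are $k$ and $\alpha>0$ such that the following holds for infinitely many $n$. For every algorithm for downward-closed families making at most $e^{\alpha n}$ calls, some downward-closed family has $\operatorname{div}<(1/4+\epsilon)\Psi$ with probability at least $1-2ke^{-\alpha n}$.*

Since $\operatorname{div}\le\Psi$ always, these statements also limit $\mathbb E\operatorname{div}$. Both parts hide random sets from the oracle by means of the next lemma. Write $c^+=\max\{c,0\}$.

**Lemma 14** *Let $c\colon V\to\mathbb R$, and let $T$ consist of $s$ elements with largest $|c(v)|$, where $1\le s\le n$. Let $X$ contain each element independently with probability $p$. If $p=1/2$, or if $p\le1/2$ and $c\ge0$, then*
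$$\Pr\big[c(X)>c^+(T)+p\,c(V\setminus T)\big]\le e^{-s^2/(2n)}.$$

**Proof** Let $b=\min_{v\in T}|c(v)|$. If $b=0$, the event is impossible. Otherwise, for $v\in T$, let $\xi_v$ indicate that either $c(v)>0$ and $v\notin X$, or $c(v)<0$ and $v\in X$. Then $\mathbb E\xi_v\ge1/2$ and $c(X\cap T)\le c^+(T)-b\sum_{v\in T}\xi_v$. The event therefore implies
$$-\sum_{v\in T}\xi_v+\sum_{v\notin T}\frac{c(v)}b\big(\mathbf 1[v\in X]-p\big)>0 .$$
This sum has mean at most $-s/2$. Its $n$ terms are independent, and each ranges over an interval of length at most $1$. Hoeffding's inequality gives the bound. ■

**Proof of Theorem 13** In each part we construct a fixed family $\mathcal S_0$ and a random family $\mathcal S_1\supseteq\mathcal S_0$. Call a query *revealing* if its maximum over $\mathcal S_1$ exceeds its maximum over $\mathcal S_0$. Fix an oracle for $\mathcal S_0$, and let the oracle for $\mathcal S_1$ give the same answer to every query that is not revealing.

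Once the algorithm's random choices are fixed, its queries on $\mathcal S_0$ do not depend on $\mathcal S_1$. Unless one of them is revealing, the two runs coincide, and the output on $\mathcal S_1$ lies in $\mathcal S_0$.

(i) Let $s=\lceil\sqrt{2n\ln(nQ)}\rceil$. We may assume $s\le n$, since otherwise the claim is trivial. Put
$$\mathcal S_0=\{S\mid |S|\le s\text{ or }|S|\ge n-s\},\qquad\mathcal S_1=\mathcal S_0\cup\{X\},$$
where $X$ is a uniformly random subset of $V$.

For a query $c$, take $T$ as in Lemma 14. Both $\{v\in T\mid c(v)>0\}$ and its union with $V\setminus T$ belong to $\mathcal S_0$. Their average value is $c^+(T)+c(V\setminus T)/2$. Thus each query is revealing with probability at most $1/(nQ)$.

By Chebyshev's inequality, $n/4\le|X|\le3n/4$ with probability at least $1/2$. Hence, for some fixed such $X$, the two runs differ with probability at most $2/n$. The sets $\emptyset,X,V$ give $\Psi\ge n/4$. Among any three members of $\mathcal S_0$, two are within distance $2s\le(8s/n)\Psi$.

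(ii) Let $m\ge2$ be an integer, $k=m^2$, $n$ a large multiple of $m^2$, $s=n/m^2$, and $\alpha=1/(4m^4)$. Partition $V$ into equal blocks $V_1,\dots,V_m$, and put
$$\mathcal S_0=\{S\mid |S\setminus V_i|\le s\text{ for some }i\},\qquad\mathcal S_1=\mathcal S_0\cup2^{X_1}\cup\dots\cup2^{X_k}.$$
Here each $X_j$ contains each element with probability $1/m$, all independently. Both families are downward-closed. Replacing a query $c$ by $c^+$ therefore changes neither maximum, so we may assume $c\ge0$.

The sets $T\cup V_i$ belong to $\mathcal S_0$ and have average value $c(T)+c(V\setminus T)/m$. By Lemma 14, each query is revealing with probability at most $ke^{-2\alpha n}$.

For $i\ne j$, the mean of $|X_i\triangle X_j|$ is $(2m-2)n/m^2$. By Hoeffding's inequality, all these distances are at least $(2m-3)n/m^2$, except with probability at most $k^2e^{-2n/m^4}\le1/2$. Hence some fixed $\mathcal S_1$ has $\Psi\ge(2m-3)n/m^2$, while the two runs differ with probability at most $2ke^{-\alpha n}$.

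Among any $k$ members of $\mathcal S_0$, some $m$ satisfy $|S\setminus V_i|\le s$ for the same $i$. Each element of $V_i$ separates at most $m^2/4$ of their $\binom m2$ pairs. So some pair has distance at most $n/(2(m-1))+2s$. When the runs coincide,
$$\frac{\operatorname{div}}\Psi\le\left(\frac1{2(m-1)}+\frac2{m^2}\right)\frac{m^2}{2m-3}.$$
The right-hand side tends to $1/4$ as $m\to\infty$, so a sufficiently large $m$ proves the claim. ■

**Remark 15** *Theorems 3 and 7 need an exact oracle. Let $\mu<1$, $n\ge1/(1-\mu)$, $k=2^n$, and $w\equiv1$. Maximizing $c$ over $2^V\setminus\{V\}$ is a $\mu$-approximation of maximizing it over $2^V$. With these answers, an algorithm never outputs $V$. Thus $\operatorname{div}=0$ on the family $2^V$, where $\Psi=1$.*

## 4. Concluding Remarks

We determined the best ratio for the minimum of the expected distances under the distance oracle. Under the exact weight oracle, we determined the best polynomial-time ratio for the minimum distance itself, up to a constant factor for general families and up to $\epsilon$ for downward-closed families.

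The hardness results concern oracle access, and Theorem 10 shows that additional structure can help. We do not know whether its ratio $1/2$ is optimal for matchings. We also leave open whether Theorems 3 and 7 can be derandomized, and whether the exponent of $k$ in Theorem 7 can be made independent of $\epsilon$.
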